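# On the exact worst-case convergence factor of ParaDiag for tracking control of dissipative equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaDiag solves the optimality system of a tracking problem by GMRES with a time-parallel alpha-circulant preconditioner, where $|\alpha|=1$. For self-adjoint positive definite problems and $\alpha=-1$, its convergence factor is known to be at most $1/2$, and experiments have suggested similar behavior without self-adjointness. We determine the worst case over all dissipative linear equations, for distributed control and implicit Euler with small time steps. The worst-case factor is the same for every $\alpha$ and is an explicit function $\rho$ of $T/\sqrt\gamma$, where $T$ is the time horizon and $\gamma$ the regularization parameter. It decreases from $1$ to $\sqrt2-1$. When right-preconditioned GMRES starts from a residual supported at the ends of the time interval, which one preconditioner solve ensures, the worst relative residual after $k$ iterations lies between $\rho^k$ and $230k\rho^k$ in the small-step limit. The lower bound comes from upwind advection. Thus weak scalability of the iteration count extends to all dissipative equations, but robustness in $T$ and $\gamma$ does not. Changing $\alpha$ between iterations cannot restore it.

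## 1. Introduction

This paper concerns the tracking problem
$$
\min_{y,u}\ \frac12\int_0^T\|y-y_{\rm d}\|^2\,dt+\frac\gamma2\int_0^T\|u\|^2\,dt,\qquad y'=-Ky+u,\quad y(0)=y_{\rm init},\tag{1.1}
$$
where $K\in\mathbb C^{M\times M}$ comes from a spatial discretization and all norms are Euclidean. We call the problem *dissipative* if $K+K^*$ is positive semidefinite. This class includes standard discretizations of diffusion, advection-diffusion and pure advection. The matrix $K$ need not be normal or diagonalizable.

Wu and Zhou [15] proposed to solve the optimality system of (1.1) iteratively, with a time-periodic preconditioner that can be inverted in parallel. Bouillon, Samaey and Meerbergen [2] extended this ParaDiag method to preconditioners $P(\alpha)$ with $|\alpha|=1$ and to arbitrary $K$. For self-adjoint positive definite $K$ and $\alpha=-1$, they bounded the asymptotic GMRES factor by $1/2$ for all $T$ and $\gamma$. Their experiments suggested that the self-adjoint conclusions hold more widely, which they left open. Later analyses of this type of preconditioner cover Crank–Nicolson [5] and flow control [8]. They prove clustering up to a number of outliers proportional to $M$, which does not give a mesh-independent rate. Rates independent of $\gamma$ are known for other preconditioners, which approximate a Schur complement or a rotated block diagonal [9, 12]. Our lower bounds do not concern those.

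We find the exact worst-case factor of $P(\alpha)$ on dissipative problems. Put $c=T/\sqrt\gamma$ and $\beta=\frac2\pi\arctan\sinh c$. Define $a>0$ and $\rho(c)\in(0,1)$ by
$$
\tanh(a)\tanh(\beta a)=\beta,\qquad \frac{1-\rho(c)^2}{1+\rho(c)^2}=\frac{\beta}{\sqrt{1-\beta^2}\,\sinh a}.\tag{1.2}
$$
In the limit of small time steps, the worst-case GMRES factor is $\rho(c)$ for every $|\alpha|=1$ (Corollary 3.2). It is below $1/2$ once $c$ exceeds about $2.35$, so it then improves on [2] even for self-adjoint problems. For smaller $c$, the factor $1/2$ fails for dissipative equations, and $\rho(c)\to1$ as $c\to0$.

Section 2 confines the preconditioned eigenvalues to the image of a bow-tie-shaped region and derives the upper bound. Section 3 gives matching examples and a lower bound for methods that vary $\alpha$. Section 4 discusses parallel scaling, and Section 5 concludes. The longer proofs are in the appendices.

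The closest recent work is that of Garai [7], who studies the corresponding stationary iteration for the heat equation in continuous time. He introduces the endpoint map that we use below, proves that it is a contraction, and computes it for each Laplacian eigenmode. Lemma 2.1 is a discrete version of his energy argument. Contractivity alone gives no rate when $|\alpha|=1$, and eigenmodes are not available for general $K$. The additional ingredient here is the sector estimate of Lemma 2.2.

## 2. ParaDiag for dissipative tracking problems

We first recall the method and reduce it to the two ends of the time interval. We then bound the eigenvalues, the resolvent and the GMRES residuals.

### 2.1. Existing method

As in [2], we use implicit Euler with $L>4$ steps of size $\tau=T/L$. Write
$$
n=L-1,\qquad h=\tau/\sqrt\gamma,\qquad c_L=(n-1)\operatorname{arsinh}h .
$$
For fixed $T$ and $\gamma$, we have $c_L\to c$ as $L\to\infty$.

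Let $Z_\alpha$ be the $n\times n$ shift with $Z_\alpha e_j=e_{j+1}$ for $j<n$ and $Z_\alpha e_n=\alpha e_1$. Set
$$
N(\alpha)=(I-Z_\alpha)\otimes I+\tau I\otimes K,\qquad 
P(\alpha)=\begin{bmatrix}N(\alpha)&hI\\-hI&N(\alpha)^*\end{bmatrix},\qquad A=P(0).
$$
The rescaled optimality system of [2] is $Ax=b$. Here $x=(y,\lambda)$ collects the states $y_1,\dots,y_n$ and the rescaled adjoints $\lambda_1,\dots,\lambda_n$. The state part of $b$ is $(y_{\rm init},0,\dots,0)$, and its adjoint part has blocks $-h\,y_{\rm d}(l\tau)$. For $|\alpha|=1$, a scaled Fourier transform in time splits $P(\alpha)$ into $n$ independent systems.

The cross terms in $\|P(\alpha)x\|^2$ cancel, so
$$
\|P(\alpha)x\|^2=\|N(\alpha)y\|^2+\|N(\alpha)^*\lambda\|^2+h^2\|x\|^2 .
$$
Hence $A$ and $P(\alpha)$ are invertible, and $\|A^{-1}\|\le1/h$.

Unless stated otherwise, GMRES is preconditioned on the right. Its residuals $r_k=b-Ax_k$ then satisfy
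$$
\|r_k\|=\min\{\|p(AP(\alpha)^{-1})r_0\|:\ \deg p\le k,\ p(0)=1\}.
$$

### 2.2. Reduction to the endpoints

For $v=(y_0,\lambda_{n+1})\in\mathbb C^{2M}$, let $Uv$ be the vector with $y_0$ as its first state block, $\lambda_{n+1}$ as its last adjoint block, and zeros elsewhere. The system $Ax=Uv$ reads
$$
(I+\tau K)y_l-y_{l-1}+h\lambda_l=0,\qquad (I+\tau K^*)\lambda_l-\lambda_{l+1}-hy_l=0,\qquad 1\le l\le n.\tag{2.1}
$$
Let $V^*x=(y_n,\lambda_1)$, and define the *endpoint map* $S=V^*A^{-1}U$. For $|\alpha|=1$, put $D_\alpha=\operatorname{diag}(\alpha I,\bar\alpha I)$ and $S_\alpha=D_\alpha S$.

Since $P(\alpha)=A-UD_\alpha V^*$, we have $P(\alpha)A^{-1}U=U(I-S_\alpha)$. Thus $I-S_\alpha$ is invertible, and
$$
AP(\alpha)^{-1}U=U\Theta_\alpha,\qquad \Theta_\alpha=(I-S_\alpha)^{-1}.\tag{2.2}
$$
The identity $P(\alpha)A^{-1}=I-UD_\alpha V^*A^{-1}$ also shows that every eigenvalue of $P(\alpha)^{-1}A$ other than $1$ is an eigenvalue of $\Theta_\alpha$.

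We call $r_0$ an *endpoint residual* if it lies in the range of $U$. This holds for every $b$ if $x_0=P(\alpha)^{-1}b$. It also holds for $x_0=0$ if $y_{\rm d}=0$. As $U$ is an isometry, GMRES from an endpoint residual is exactly GMRES for $\Theta_\alpha$.

**Lemma 2.1.** *For a dissipative problem, $\|S\|\le1$ and $\|V^*A^{-1}\|^2\le2/h$.*

*Proof.* Let $Ax=Uv+d$, which is (2.1) with right-hand side $d$. Multiply the two equations by $y_l^*$ and $\lambda_l^*$, add them and take real parts. The terms with $h$ cancel, and those with $K$ are nonnegative. Moreover, $2\operatorname{Re}y_l^*(y_l-y_{l-1})\ge\|y_l\|^2-\|y_{l-1}\|^2$, and similarly for $\lambda$. Summing over $l$ gives
$$
\|V^*x\|^2\le\|v\|^2+2\operatorname{Re}x^*d .
$$
Take $d=0$ for the first claim. For the second, take $v=0$ and use $\|A^{-1}\|\le 1/h$. ∎

### 2.3. Analytic eigenvalue bounds

The next lemma makes no assumption on $K$. It is related to the drift-independent contraction estimates for Riccati flows [1, 11, 13], but we prove it directly.

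**Lemma 2.2.** *Let $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ and $H=JS$. For every $K$ and $v$,*
$$
\operatorname{Re}v^*Hv=h\|A^{-1}Uv\|^2\ \ge\ \sinh(c_L)\,|\operatorname{Im}v^*Hv| .
$$

*Proof.* Let $x$ solve (2.1), and put $f_l=\lambda_{l+1}^*y_l$ for $0\le l\le n$. Then $v^*Hv=\bar f_0-f_n$. Computing $\lambda_l^*(I+\tau K)y_l$ from each of the two equations in (2.1) gives
$$
f_{l-1}-h\|\lambda_l\|^2=f_l+h\|y_l\|^2,\qquad 1\le l\le n.\tag{2.3}
$$
Summation proves the stated equality. It also follows that all $f_l$ have the same imaginary part. Denote its modulus by $\mu$, so that $|\operatorname{Im}v^*Hv|=2\mu$. We may assume $\mu>0$.

Write the real part of (2.3) as $\mu\sinh a_l$. Fix $1\le l<n$ and let $\xi=\operatorname{Re}f_l/\mu$. Then
$$
\sinh a_l-\xi=h\|y_l\|^2/\mu,\qquad \xi-\sinh a_{l+1}=h\|\lambda_{l+1}\|^2/\mu .
$$
By the Cauchy–Schwarz inequality, the product of these nonnegative numbers is at least $h^2|f_l|^2/\mu^2=h^2(1+\xi^2)$. On the other hand, writing $a_l=m+\delta$ and $a_{l+1}=m-\delta$ with $\delta\ge0$, we have the identity
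$$
(\sinh a_l-\xi)(\xi-\sinh a_{l+1})=(1+\xi^2)\sinh^2\delta-(\xi\cosh\delta-\sinh m)^2 .
$$
Therefore $\sinh\delta\ge h$. Adding the $n-1$ steps gives $a_1-a_n\ge2c_L$. Finally,
$$
\operatorname{Re}(f_0-f_n)\ge\mu(\sinh a_1-\sinh a_n)\ge2\mu\sinh\frac{a_1-a_n}2\ge2\mu\sinh c_L .\qquad∎
$$

Let $\eta(c)=\arctan\sinh c$, so that $\sin\eta(c)=\tanh c$ and $\cos\eta(c)=1/\cosh c$. Define the *bow-tie*
$$
\Omega(c)=\{s\in\mathbb C:\ |s|\le1,\ \ |\operatorname{Re}s|\le|s|\cos\eta(c)\}.
$$
It consists of two convex sectors of the unit disk, which meet at $0$. It tends to the disk as $c\to0$ and to the segment $[-\mathrm i,\mathrm i]$ as $c\to\infty$.

**Theorem 2.3.** *Consider a dissipative problem with $L>4$ and $|\alpha|=1$. For $s\notin\Omega(c_L)$,*
$$
\|(sI-S_\alpha)^{-1}\|\le\frac{5\max(1,|s|)}{|s|\operatorname{dist}(s,\Omega(c_L))}.
$$
*In particular, $\|\Theta_\alpha\|\le5\coth c_L$, and all eigenvalues of $P(\alpha)^{-1}A$ lie in $\{1/(1-s):s\in\Omega(c_L)\}$.*

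*Proof.* See Appendix A. ∎

### 2.4. A convergence bound for GMRES

Let $\Psi$ be the conformal map from $\{|w|>1\}$ onto the exterior of $\Omega(c)$ with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The use of such maps to estimate Krylov convergence is classical [4].

**Lemma 2.4.** *The number $\rho(c)$ in (1.2) satisfies $\Psi(1/\rho(c))=1$. It is continuous and decreasing in $c$, and it tends to $\sqrt2-1$ as $c\to\infty$. As $c\to0$,*
$$
-\log\rho(c)\sim\frac{2c}{\pi\sinh a_0}\approx0.4219\,c,\qquad\text{where } a_0\tanh a_0=1,\ a_0>0 .
$$

*Proof.* See Appendix E. ∎

Eigenvalues alone do not control GMRES for non-normal matrices, but the resolvent estimate of Theorem 2.3 does.

**Theorem 2.5.** *Consider a dissipative problem with $L>4$ and $|\alpha|=1$. For every $k\ge1$, there is a polynomial $p$ with $\deg p\le k$ and $p(0)=1$ such that $\|p(\Theta_\alpha)\|\le230k\rho(c_L)^k$. Hence GMRES from any endpoint residual satisfies*
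$$
\|r_k\|\le230\,k\,\rho(c_L)^k\,\|r_0\| .
$$

*Proof.* See Appendix B. ∎

**Remark 2.6.** The same factor applies to arbitrary starting vectors and to left preconditioning. With $P=P(\alpha)$, we have $D_\alpha V^*P^{-1}=\Theta_\alpha D_\alpha V^*A^{-1}$. It follows that
$$
\begin{aligned}
p(AP^{-1})(I-AP^{-1})&=-U\,p(\Theta_\alpha)\Theta_\alpha D_\alpha V^*A^{-1},\\
p(P^{-1}A)(I-P^{-1}A)&=-A^{-1}U\,p(\Theta_\alpha)\Theta_\alpha D_\alpha V^* .
\end{aligned}
$$
By Lemmas 2.1 and 2.2, both $\|V^*A^{-1}\|$ and $\|A^{-1}U\|$ are at most $\sqrt{2/h}$. The bound of Theorem 2.5 therefore holds for the residual that GMRES minimizes, at the cost of one extra iteration and a prefactor $5\sqrt{2/h}\coth c_L$.

## 3. Lower bounds

Throughout this section, $T$ and $\gamma$ are fixed, $y_{\rm d}=0$ and $x_0=0$. Thus $r_0=b$ is an endpoint residual.

### 3.1. A worst-case example

For $0<|\nu|\le1$, we take the alpha-circulant time matrix itself as the spatial operator:
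$$
K_\nu=(I-Z_\nu)/\tau\in\mathbb C^{n\times n}.
$$
This problem is dissipative because $\|Z_\nu\|\le1$. It is the upwind discretization, with mesh width $\tau$, of
$$
\partial_ty+\partial_xy=u\quad\text{on }(0,n\tau),\qquad y(t,0)=\nu\,y(t,n\tau).
$$
A narrow pulse that starts at the inflow travels without loss for almost the whole horizon, and is multiplied by $\nu$ just before the end. The lossless travel makes Lemma 2.2 sharp. The factor $\nu$ then moves an approximate eigenvalue of $S_\alpha$ to any desired nonzero point of the bow-tie.

By an *advection family* we mean problems, indexed by $L$, of the form
$$
K=K_{\nu_1}\oplus\dots\oplus K_{\nu_q},\qquad y_{\rm init}=(\sqrt{\omega_1}\,\phi,\dots,\sqrt{\omega_q}\,\phi).
$$
The numbers $\nu_j$ and the weights $\omega_j>0$, with $\sum\omega_j=1$, do not depend on $L$. The unit vector $\phi$ is the pulse defined in Appendix C.

**Theorem 3.1.** *Let $c=T/\sqrt\gamma$ and $k\ge1$.*

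*(a) For every $|\alpha|=1$ and $\varepsilon>0$, there is an advection family such that, for all sufficiently large $L$, GMRES with $P(\alpha)$ satisfies*
$$
\|r_k\|\ge(1-\varepsilon)\,\rho(c)^k\,\|r_0\|.
$$

*(b) There is an advection family such that, for all sufficiently large $L$ and simultaneously for all $|\alpha|=1$,*
$$
\|r_k\|\ge\kappa(c)\,k^{-2}\rho(c)^k\,\|r_0\|,
$$
*where $\kappa(c)>0$ depends only on $c$.*

*Proof.* See Appendix C. ∎

Part (b) shows that the factor does not improve when $\alpha$ is tuned to the problem. Both parts apply to the true residual of any method whose iterate lies in the same Krylov space, including left-preconditioned GMRES. Theorems 2.5 and 3.1(a), with the continuity of $\rho$, give our main result.

**Corollary 3.2.** *Fix $T$, $\gamma$ and $|\alpha|=1$. Let*
$$
W_k=\limsup_{L\to\infty}\ \sup\frac{\|r_k\|}{\|r_0\|},
$$
*where the supremum is over dissipative problems of all dimensions and all nonzero endpoint residuals. Then, for every $k\ge1$,*
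$$
\rho(T/\sqrt\gamma)^k\ \le\ W_k\ \le\ 230\,k\,\rho(T/\sqrt\gamma)^k .
$$

### 3.2. Varying the parameter $\alpha$

The conclusions of [2] suggest combining solves with several unimodular $\alpha_j$, in the manner of the interpolation technique of [10]. One could also change $\alpha$ at each step of flexible GMRES. Both methods produce approximations of the form
$$
x\in\operatorname{span}\{d_1,\dots,d_k\},\qquad d_j\in P(\alpha_j)^{-1}\operatorname{span}\{b,Ad_1,\dots,Ad_{j-1}\},\qquad|\alpha_j|=1.\tag{3.1}
$$
We allow the $\alpha_j$ and all coefficients to depend on the problem in any way.

**Theorem 3.3.** *Let $k\ge1$ and $\varepsilon>0$. For all sufficiently large $L$, there is a dissipative problem with diagonal $K$ and $b\ne0$ on which every $x$ of the form (3.1) satisfies*
$$
\|b-Ax\|\ge(1-\varepsilon)\,\mathrm e^{-kT/\sqrt\gamma}\,\|b\| .
$$

*Proof.* See Appendix D. ∎

## 4. Parallel scaling and robustness

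Evaluating (1.2) gives the following rounded values.

| $T/\sqrt\gamma$ | 0.1 | 0.5 | 1 | 2 | 2.35 | 4 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho$ | 0.96 | 0.81 | 0.68 | 0.53 | 0.50 | 0.44 | 0.41 |

We consider the two weak-scaling regimes of [2], and then the dependence on $T$ and $\gamma$. GMRES is started from $x_0=P(\alpha)^{-1}b$ in the two scaling regimes.

*Increasing the time horizon.* For fixed $\tau$ and $\gamma$, the quantity $c_L=(L-2)\operatorname{arsinh}h$ increases with $L$. The bound of Theorem 2.5 can therefore only improve, and its factor tends to $\sqrt2-1$.

*Decreasing the time step.* For fixed $T$ and $\gamma$, we have $c_L=(1-2/L)\cdot L\operatorname{arsinh}(c/L)$. Both factors increase with $L$, so the bound again improves. In either regime, the iteration count for a given relative tolerance is bounded independently of $L$, $M$ and the dissipative problem.

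*Short horizons or expensive control.* By Lemma 2.4, the asymptotic worst-case cost of one decimal digit is about $5.46\sqrt\gamma/T$ iterations when $c$ is small. By Theorem 3.3, varying $\alpha$ cannot reduce this below $\log(10)\sqrt\gamma/T\approx2.30\sqrt\gamma/T$ solves. The experiments in [2] do not reach this situation. They use a fixed, substantial diffusion coefficient when $c$ is small, and $c\ge8.9$ when the diffusion is small.

## 5. Conclusions

For implicit Euler with small steps, the worst-case factor of tracking ParaDiag on dissipative equations is exactly $\rho(T/\sqrt\gamma)$. The upper bound proves weak scalability of the iteration count without self-adjointness. The lower bounds show that no choice of unimodular parameters makes the method robust in $T$ and $\gamma$ on this class.

Our extremal problems are advection-dominated, and we do not claim that $\rho$ is sharp for self-adjoint problems or for a fixed amount of diffusion. We also leave open whether the prefactor $k$ in Theorem 2.5 can be removed, and what the exact factor is for the methods (3.1). For Crank–Nicolson discretizations [5, 6], an analogue of Lemma 2.2 would be the first step.

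## Appendix A. Proof of Theorem 2.3

Write $\eta=\eta(c_L)$ and $G=(H+H^*)/2$. By Lemma 2.2, $G$ is positive definite.

*Bounding $G$.* Lemma 2.1 gives $\|G\|\le1$. For a second bound, let $N=N(0)$ and $A_0=\operatorname{diag}(N,N^*)$. Then
$$
A_0^{-1}A=I+h\begin{bmatrix}0&N^{-1}\\-N^{-*}&0\end{bmatrix}
$$
is the identity plus a skew-Hermitian matrix. Hence $\|A^{-1}Uv\|\le\|A_0^{-1}Uv\|$. The blocks of the latter vector are $(I+\tau K)^{-l}y_0$ and $(I+\tau K^*)^{-l}\lambda_{n+1}$ for $1\le l\le n$. Dissipativity gives $\|(I+\tau K)^{-1}\|\le1$, and so $\|G\|\le nh$.

Put $h'=\min(h,1/n)\le1/4$, so that $\|G\|\le nh'\le1$. Since $n\ge4$, we have $c_L\ge(n-1)\operatorname{arsinh}h'\ge0.7nh'$. Concavity gives $\tanh c_L\ge nh'\tanh0.7\ge nh'/2$. Thus $\|G\|\le2\sin\eta$.

By Lemma 2.2, $H=G^{1/2}(I+\mathrm iW)G^{1/2}$ with $W$ Hermitian and $\|W\|\le\cot\eta$. Consequently,
$$
\|S_\alpha v\|^2=\|Hv\|^2\le\frac{\|G\|}{\sin^2\eta}\,v^*Gv\le\frac{2\,v^*Gv}{\sin\eta}.\tag{A.1}
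$$

*Directions outside the bow-tie.* Let $s=\pm|s|\mathrm e^{\mathrm i\chi}\ne0$ with $|\chi|<\eta$, and put $\sigma=\sin(\eta-|\chi|)$. The matrix $J_\alpha=JD_\alpha^{-1}$ is unitary and skew-Hermitian, and $J_\alpha S_\alpha=H$. If $(S_\alpha-sI)v=u$, then
$$
v^*Hv-s\,v^*J_\alpha v=v^*J_\alpha u .
$$
Multiply by $\mathrm e^{-\mathrm i\chi}$ and take real parts. The second term disappears, and Lemma 2.2 and (A.1) give
$$
\|v\|\|u\|\ge(\cos\chi-|\sin\chi|\cot\eta)\,v^*Gv=\frac{\sigma\,v^*Gv}{\sin\eta}\ge\frac\sigma2\|S_\alpha v\|^2 .
$$
In particular, $u=0$ forces $v=0$.

Now take $\|u\|=1$ and set $X=|s|\|v\|$. Then $\|S_\alpha v\|^2\ge(X-1)^2\ge X(X-2)$, so $X\le2+2/(|s|\sigma)$. With $\delta_1=\min(1,|s|)\sigma\le1$, this yields
$$
\delta_1\,|s|\,\|(sI-S_\alpha)^{-1}\|\le4 .
$$
For all other directions of $s$, put $\delta_1=0$.

*Combining the bounds.* Let $\delta_2=\max(|s|-1,0)$. Since $\|S_\alpha\|\le1$, the resolvent exists for $|s|>1$, and $\delta_2\|(sI-S_\alpha)^{-1}\|\le1$. Moving radially into the unit disk and then orthogonally onto the nearest boundary ray shows that $\operatorname{dist}(s,\Omega(c_L))\le\delta_1+\delta_2$. Adding the two estimates proves the resolvent bound. The remaining claims follow from (2.2) and $\operatorname{dist}(1,\Omega(c_L))=\sin\eta$. ∎

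## Appendix B. Proof of Theorem 2.5

We use a Faber-type construction, in the spirit of [14]. Write $\Omega=\Omega(c_L)$ and $\rho=\rho(c_L)$, and let $\Psi$ be the corresponding conformal map. If $\rho^k>\mathrm e^{-2}$, the polynomial $p=1$ suffices. We may thus assume $R:=\mathrm e^{1/k}\le\rho^{-1/2}$.

For $s=\Psi(w)$, define
$$
B(w)=\frac{w-\rho}{1-\rho w},\qquad g(s)=\frac sw\,B(w)^k .\tag{B.1}
$$
The function $g$ is analytic outside $\Omega$, including at $\infty$, except for a pole of order $k$ at $s=1$. Hence there is a polynomial $\tilde p$ of degree $k$ such that $\tilde p(1/(1-s))-g(s)$ is analytic outside $\Omega$ and vanishes at $\infty$. The capacity $\Psi'(\infty)$ of $\Omega$ is at least that of $[-\mathrm i,\mathrm i]$, which is $1/2$. Therefore
$$
|\tilde p(0)|=|g(\infty)|=\Psi'(\infty)\rho^{-k}\ge\rho^{-k}/2 .
$$

Let $\Gamma$ be the image under $\Psi$ of the circle $|B(w)|=R$. Since $1<R<1/\rho$, this curve surrounds $\Omega$ and leaves $s=1$ outside. Cauchy's theorem gives
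$$
\tilde p(\Theta_\alpha)=\frac1{2\pi\mathrm i}\oint_\Gamma\tilde p\Big(\frac1{1-s}\Big)(sI-S_\alpha)^{-1}ds=\frac1{2\pi\mathrm i}\oint_\Gamma g(s)(sI-S_\alpha)^{-1}ds ,
$$
because the difference of the integrands is analytic outside $\Gamma$ and is $O(|s|^{-2})$.

The maximum principle for $\Psi(w)/w$ gives $\max(1,|s|)\le|w|$. By Theorem 2.3, the last integrand therefore has norm at most $5\mathrm e/\operatorname{dist}(s,\Omega)$. Koebe's quarter theorem, applied in the disk of radius $|w|-1$ around $w$, gives $\operatorname{dist}(s,\Omega)\ge|\Psi'(w)|(|w|-1)/4$. Hence
$$
\|\tilde p(\Theta_\alpha)\|\le\frac{10\mathrm e}\pi\oint_{|B(w)|=R}\frac{(|w|+1)\,|dw|}{|w|^2-1}.
$$
On this circle, using $\rho\ge\sqrt2-1$,
$$
|w|\le\frac{R-\rho}{1-\rho R}\le\rho^{-1/2}+1+\rho^{1/2}\le3.2 .
$$
The metric $|dw|/(|w|^2-1)$ is invariant under $B$. The length of the circle in this metric is thus $2\pi R/(R^2-1)=\pi/\sinh(1/k)\le\pi k$. We obtain $\|\tilde p(\Theta_\alpha)\|\le42\mathrm ek$. The polynomial $p=\tilde p/\tilde p(0)$ proves the theorem, since $84\mathrm e<230$. ∎

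## Appendix C. Proof of Theorem 3.1

Here $\eta$, $\Omega$, $\Psi$ and $\rho$ correspond to $c$. All limits are for $L\to\infty$, with $h=c/L$.

*The scalar problem.* Suppose that $M=1$ and $\tau K=O(L^{-2})$, and denote the solution of (2.1) by $(Y_l,\Lambda_l)$. The matrix that maps $(Y_{l-1},\Lambda_l)$ to $(Y_l,\Lambda_{l+1})$ equals $I-h\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]+O(L^{-2})$. Its first $n$ powers are uniformly bounded, and its $n$th power tends to $\left[\begin{smallmatrix}\cosh c&-\sinh c\\-\sinh c&\cosh c\end{smallmatrix}\right]$. For fixed $Y_0$ and $\Lambda_{n+1}$, the solution is therefore uniformly bounded, and
$$
\begin{bmatrix}Y_n\\\Lambda_1\end{bmatrix}\to\begin{bmatrix}\cos\eta&-\sin\eta\\\sin\eta&\cos\eta\end{bmatrix}\begin{bmatrix}Y_0\\\Lambda_{n+1}\end{bmatrix}.\tag{C.1}
$$

*A single pulse.* Fix a nonzero smooth real function $\varphi$ with compact support in $(0,1)$, and let $m=\lfloor n^{2/3}\rfloor$. For large $n$, let $\phi\in\mathbb R^n$ be the unit vector proportional to $(\varphi(j/m))_{j=1}^n$. Define the isometry $E:\mathbb C^2\to\mathbb C^{2n}$ by $E\xi=(\xi_1\phi,\xi_2\phi)$. We claim that, for $K=K_\nu$ with $\nu$ fixed,
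$$
\|SE-ES^\nu\|\to0,\qquad S^\nu=\begin{bmatrix}\nu\cos\eta&-|\nu|^2\sin\eta\\\sin\eta&\bar\nu\cos\eta\end{bmatrix}.\tag{C.2}
$$

Write $Z=Z_\nu$ and $\tilde Z=(Z^*)^{-1}=Z_{1/\bar\nu}$. Let $(Y_l,\Lambda_l)$ solve the scalar problem with $K=0$, $Y_0=\xi_1$ and $\Lambda_{n+1}=\bar\nu\xi_2$. Set
$$
y_l=Y_lZ^l\phi,\qquad\lambda_l=\Lambda_l\tilde Z^{l-1}\phi .
$$
Since $Z^n=\nu I$ and $\tilde Z^n=\bar\nu^{-1}I$, we have $(y_0,\lambda_{n+1})=E\xi$. By (C.1),
$$
(y_n,\lambda_1)=E(\nu Y_n,\Lambda_1)=ES^\nu\xi+o(1).
$$

We now substitute these vectors into (2.1), where $I+\tau K=2I-Z$. The two left-hand sides become
$$
\begin{aligned}
&-Y_lZ^{l-1}(I-Z)^2\phi+h\Lambda_l(\tilde Z^{l-1}-Z^{l-1})\phi,\\
&-\Lambda_l\tilde Z^{l-2}(I-\tilde Z)^2\phi+hY_l(\tilde Z^l-Z^l)\phi .
\end{aligned}
$$
All the powers of $Z$ and $\tilde Z$ that occur have norm at most $1/|\nu|$. The second differences of $\phi$ have norm $O(m^{-2})$. Also, $\tilde Z^l\phi=Z^l\phi$ for $0\le l\le n-m$, because the pulse has not yet reached the boundary.

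The defect $d=Ax-UE\xi$ therefore satisfies $\|d\|^2=O(nm^{-4}+mh^2)$. By Lemma 2.1,
$$
\|(y_n,\lambda_1)-SE\xi\|^2=\|V^*A^{-1}d\|^2=O(n^2m^{-4}+m/n)\to0 .
$$
This proves (C.2).

*Passing to polynomials.* To a polynomial $p$ of degree at most $k$, associate $f(s)=p(1/(1-s))$. For $|z|\le1$, let
$$
Q(z)=\begin{bmatrix}z\cos\eta&-|z|\sin\eta\\|z|\sin\eta&\bar z\cos\eta\end{bmatrix}.
$$
This is $|z|$ times a unitary matrix. Its eigenvalues $s$ and $\bar s$ lie in $\Omega$ and are determined by
$$
|s|=|z|,\qquad\operatorname{Re}s=\cos\eta\,\operatorname{Re}z .\tag{C.3}
$$
Since $Q(\bar z)=JQ(z)J^{-1}$, computing the Frobenius norm of $f(Q(z))$ gives
$$
\|f(Q(z))e_1\|^2+\|f(Q(\bar z))e_1\|^2=|f(s)|^2+|f(\bar s)|^2 .\tag{C.4}
$$

Put $S^\nu_\alpha=\operatorname{diag}(\alpha,\bar\alpha)S^\nu$. Then $S^\nu_\alpha=\Delta Q(\alpha\nu)\Delta^{-1}$ with $\Delta=\operatorname{diag}(1,\bar\alpha/|\nu|)$. As $\Delta$ fixes $e_1$ and does not decrease norms,
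$$
\|f(S^\nu_\alpha)e_1\|\ge\|f(Q(\alpha\nu))e_1\| .\tag{C.5}
$$
Moreover,
$$
\Theta_\alpha E-E(I-S^\nu_\alpha)^{-1}=\Theta_\alpha\,(S_\alpha E-ES^\nu_\alpha)\,(I-S^\nu_\alpha)^{-1}.
$$
The outer factors on the right are bounded uniformly in $L$ and $\alpha$, the first by Theorem 2.3. By (C.2) and induction on the degree, $\|p(\Theta_\alpha)E-Ef(S^\nu_\alpha)\|\to0$. The convergence is uniform in $\alpha$ and on bounded sets of polynomials of degree at most $k$.

*Superposing pulses.* Let $\mu$ be a probability measure on the closed unit disk whose support contains points of infinitely many moduli. On polynomials of degree at most $k$, consider the Hermitian form
$$
\mathcal Q_\alpha(p)=\int\|f(Q(\alpha\nu))e_1\|^2\,d\mu(\nu).
$$
If $\mathcal Q_\alpha(p)=0$, then $f$ has a zero of each such modulus, so $p=0$. By compactness, the form is positive definite uniformly in $\alpha$.

Approximate the integral by a Riemann sum with nonzero nodes $\nu_j$ and weights $\omega_j$, and take the corresponding advection family. The endpoint map splits over the direct sum, and $\|r_0\|=1$. By (2.2), (C.5) and the uniform convergence above, a sufficiently fine sum gives
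$$
\|p(AP(\alpha)^{-1})r_0\|^2\ge(1-\varepsilon)^2\,\mathcal Q_\alpha(p)\tag{C.6}
$$
for all large $L$, all $|\alpha|=1$ and all $p$ of degree at most $k$. Here $0<\varepsilon<1$ is arbitrary. It remains to choose $\mu$ and to bound $\mathcal Q_\alpha(p)$ from below when $p(0)=1$.

*Proof of (a).* The boundary of $\Omega$ is locally connected, so $\Psi$ extends continuously to the unit circle. Let $s=\Psi(w)$ with $w$ uniformly distributed on that circle. The law of $s$ is invariant under conjugation and has support $\partial\Omega$. Define $z$ from $s$ by (C.3), taking $z$ in the same closed half-plane, upper or lower, as $s$. Let $\mu$ be the law of $z/\alpha$. By (C.4),
$$
\mathcal Q_\alpha(p)=\frac1{2\pi}\int_{|w|=1}|f(\Psi(w))|^2\,|dw| .
$$
With $B$ as in (B.1), the function $f(\Psi(w))B(w)^{-k}$ is analytic for $|w|>1$, including at $\infty$, where it has modulus $\rho^k$. Since $|B|=1$ on the unit circle, the mean value property gives
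$$
\frac1{2\pi}\int_{|w|=1}|f(\Psi(w))|^2\,|dw|\ge\rho^{2k}.\tag{C.7}
$$
Together with (C.6), this proves (a).

*Proof of (b).* Let $\mu$ be normalized area measure on the disk. It is rotation invariant, so $\mathcal Q_\alpha$ does not depend on $\alpha$. The map $z\mapsto s$ in (C.3) takes the upper half-disk onto the upper sector of $\Omega$. It preserves moduli, and the arguments $\vartheta$ of $z$ and $\psi$ of $s$ satisfy $\cos\psi=\cos\eta\cos\vartheta$. Hence $|d\psi/d\vartheta|\le1$, and the map does not increase area. By (C.4),
$$
\mathcal Q_\alpha(p)\ge\frac1\pi\int_\Omega|f|^2\,d\mathrm{Area}.
$$

Let $F=\max_\Omega|f|$. By (C.7), $F\ge\rho^k$. Pommerenke's Markov inequality [16] states that on a connected compact set $\mathcal C$ of positive capacity,
$$
\max_{\mathcal C}|p'|\le\frac{\mathrm ek^2}{2\operatorname{cap}\mathcal C}\max_{\mathcal C}|p|\qquad(\deg p\le k).
$$
Applied to $\mathcal C=\{1/(1-s):s\in\Omega\}$, it gives $|f'|\le C_1k^2F$ on $\Omega$, where $C_1\ge1$ depends only on $c$.

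The maximum $F$ is attained in one of the two convex sectors, whose diameter is at most $2$. Shrink that sector towards the maximum point by the factor $1/(4C_1k^2)$. On the resulting subset of $\Omega$, we have $|f|\ge F/2$. Its area is a positive constant times $k^{-4}$. Thus $\mathcal Q_\alpha(p)\ge C_2k^{-4}\rho^{2k}$ with $C_2=C_2(c)>0$, and (C.6) with $\varepsilon=1/2$ proves (b). ∎

## Appendix D. Proof of Theorem 3.3

Let $z_j=\mathrm e^{-\mathrm i\vartheta_j}$, with $|\vartheta_j|\le\pi$, run through the $M$th roots of unity. We choose $M$ below. Take $y_{\rm init}=M^{-1/2}(1,\dots,1)$ and $K=\operatorname{diag}(\sigma_j)$, where
$$
1+\tau\sigma_j=\frac{\mathrm e^{\mathrm i\vartheta_j/n}}{\cos(\pi/n)} .
$$
Then $\operatorname{Re}\sigma_j\ge0$, so the problem is dissipative.

In mode $j$, substitute $y_l=\mathrm e^{-\mathrm il\vartheta_j/n}Y_l$ and $\lambda_l=\mathrm e^{-\mathrm i(l-1)\vartheta_j/n}\Lambda_l$. This turns (2.1) into the scalar problem with $1+\tau K=1/\cos(\pi/n)$. The endpoint matrix $[s_{pq}]$ of that problem does not depend on $j$, and it tends to the matrix in (C.1). The endpoint map of mode $j$ is therefore $S(z_j)$, where
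$$
S(z)=\begin{bmatrix}s_{11}z&s_{12}\\s_{21}&s_{22}/z\end{bmatrix}.
$$

With $\zeta=\alpha z$, we have
$$
\det(I-D_\alpha S(z))=(1-s_{11}\zeta)(1-s_{22}/\zeta)-s_{12}s_{21}\ \longrightarrow\ 2-\frac{\zeta+\zeta^{-1}}{\cosh c}.
$$
The two zeros $\zeta_\pm$ of the determinant thus tend to $\mathrm e^{\pm c}$. By Cramer's rule, $(I-D_\alpha S(z))^{-1}$ is a matrix polynomial of degree at most $2$ divided by $(\alpha z-\zeta_+)(\alpha z-\zeta_-)$. Its first row vanishes at $z=\infty$.

Now apply (2.2) inductively to (3.1). The state component of the residual in mode $j$ is $M^{-1/2}f(z_j)$, where
$$
f(z)=\frac{q(z)}{\prod_{i=1}^k(\alpha_iz-\zeta_+)(\alpha_iz-\zeta_-)},\qquad\deg q\le2k,\qquad f(\infty)=1 .
$$
For large $L$, this function has at most $k$ poles outside the unit disk, all of modulus $|\zeta_+|$. Removing them with Möbius factors, as in the proof of (C.7), shows that the mean of $|f|^2$ over the unit circle is at least $|\zeta_+|^{-2k}$.

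It remains to replace this mean by the mean over the $z_j$. Consider all functions of the displayed form, without the condition at $\infty$, for which the coefficient vector of $q$ has norm $1$, all $|\alpha_i|=1$, and $\zeta_\pm$ lie in small closed neighborhoods of $\mathrm e^{\pm c}$. They form a compact set of nonzero continuous functions on the circle. As $M\to\infty$, the ratio of the two means of $|f|^2$ therefore tends to $1$ uniformly on this set. By homogeneity, the same holds for all nonzero $q$. Taking first $M$ and then $L$ large proves the theorem. ∎

## Appendix E. Proof of Lemma 2.4

Squaring maps the bow-tie onto a circular sector, whose exterior map is classical [3]. We derive the value that we need directly.

Let $\eta=\eta(c)$, so that $\beta=2\eta/\pi$. By symmetry, $s=\Psi(w)$ maps the part of $\{|w|>1\}$ in the first quadrant onto the first quadrant minus $\Omega(c)$. The function $\zeta=(w^2+w^{-2})/2$ maps the former set onto the upper half-plane. The function $\ell=\log s$ maps the latter onto the polygon
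$$
\{0<\operatorname{Im}\ell<\pi/2\}\setminus\{\operatorname{Re}\ell\le0,\ \operatorname{Im}\ell\ge\eta\}.
$$
Its vertex $\mathrm i\pi/2$ has angle $\pi/2$ and corresponds to $\zeta=-1$. Its vertex $\mathrm i\eta$ has angle $3\pi/2$ and corresponds to some $\zeta_0\in(-1,1)$. Its left and right ends correspond to $\zeta=1$ and $\zeta=\infty$. The Schwarz–Christoffel formula gives
$$
\frac{d\ell}{d\zeta}=\frac{u}{2(\zeta-1)},\qquad u=\sqrt{\frac{\zeta-\zeta_0}{\zeta+1}},
$$
where the constant is fixed by the behavior $s\sim\text{const}\cdot\zeta^{1/2}$ at infinity.

The left end has width $\eta$, so the residue at $\zeta=1$ is $\eta/\pi$. This means $u(1)=\beta$, and hence
$$
\frac{\zeta-1}{\zeta+1}=\frac{u^2-\beta^2}{1-\beta^2},\qquad\frac{d\ell}{du}=\frac1{1-u^2}+\frac{\beta^2}{u^2-\beta^2}.\tag{E.1}
$$
We integrate from $u=0$, where $|s|=1$, and take real parts. The positive real $s$-axis corresponds to $\beta<u<1$, and there
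$$
\log s=\operatorname{artanh}u-\beta\operatorname{artanh}(\beta/u).
$$

Put $u=\beta\coth a$. Then $s=1$ is equivalent to $\tanh(a)\tanh(\beta a)=\beta$, which has a unique positive root. At $w=1/\rho$, the first identity in (E.1) reads
$$
\Big(\frac{1-\rho^2}{1+\rho^2}\Big)^2=\frac{\beta^2}{(1-\beta^2)\sinh^2a}.
$$
This is (1.2), and continuity of $\rho$ follows. The number $-\log\rho(c)$ is the value at $1$ of the Green's function of the exterior of $\Omega(c)$ with pole at infinity. It increases with $c$, because $\Omega(c)$ shrinks.

As $c\to0$, we have $\beta\sim2c/\pi$, and the equation for $a$ tends to $a\tanh a=1$. Since $(1-\rho^2)/(1+\rho^2)=\tanh(-\log\rho)$, this gives the stated asymptotics. As $c\to\infty$, we have $\beta\to1$, $a\to\infty$ and $1-\beta\sim4\mathrm e^{-2a}$. Hence $(1-\rho^2)/(1+\rho^2)\to1/\sqrt2$, that is, $\rho\to\sqrt2-1$. ∎
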